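# Propensity score weighting with hidden peers: an exact efficiency bound under approximately clustered Gaussian errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Forino, Mercatanti and Morelli (2025) estimate the average treatment effect on the treated (ATT) by weighting on latent factor loadings. Their asymptotic variance is unchanged by weak cross-sectional dependence. We determine how far it can be lowered when the researcher does not know which units are correlated. We assume bounded i.i.d. loadings and a logistic propensity score. The errors are Gaussian, exogenous, independent over time and common to both potential outcomes, with a well-conditioned and approximately block-diagonal covariance $\Sigma$.

With $N$ units and $T_0$ pre-treatment periods, let $\log N/T_0\to\gamma<\infty$, and partition the units so as to minimise $\sum_B\{\frac12\log\det\Sigma_B+\gamma(|B|-1)\}$. Take the classical efficiency bound and replace each unit's error variance by its variance given the rest of its block. Wherever the limit of this quantity is continuous in $\gamma$, it equals the local minimax variance. The lower bound holds even if the loadings are observed and $\Sigma$ is known up to relabelling. A suitably tuned weighting estimator attains it without observing either. For $\Sigma_{ij}=2^{-|i-j|}$ in unknown order, the error component of the variance cannot be reduced below a threshold of $T_0\approx6.95\log N$, and it falls by exactly 40% above it.

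## 1 Introduction

Forino, Mercatanti and Morelli (2025), hereafter FMM, measure the effect of the Paris Agreement on the returns of 224 European firms, using about 70 pre-treatment quarters. They extract factor loadings by principal components and reweight the control firms by a propensity score that is logistic in the loadings. Firms that share a supplier or a regulator remain correlated once the factors are removed. FMM allow for such dependence and report the same asymptotic variance as under independence.

Dependence can also improve precision, because the shocks of a firm's peers help to predict its own shock. The peers are not labelled, however, and must be found among $N$ candidates from $T_0$ observations. In this paper we ask how much variance any estimator can save in this way.

For independent units, the efficiency bound for the ATT is due to Hahn (1998), and to Chen, Hong and Tarozzi (2008) when the propensity score is parametric. In panels, Fan, Masini and Medeiros (2022) and Gonçalves and Ng (2024) improve imputed counterfactuals by predicting idiosyncratic errors from other units. Bai, Choi and Liao (2021) develop feasible generalised least squares with a thresholded covariance matrix. These panel results concern samples long enough for the relevant dependence to be estimated consistently. They do not determine what is attainable when only part of it can be learned.

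A separate literature studies the recovery of hidden correspondences, including Gaussian database alignment (Dai, Cullina and Kiyavash, 2019). The closest work is Wang and Hu (2026). For several shuffled views with known covariance, they show that the views which can be matched are determined by comparing their *shared information* with $\log N$. Unknown geometry is studied in arXiv:2612.35029. Shared information originates with Csiszár and Narayan (2004). Chan et al. (2016) connect it to the principal partitions of Narayanan (1991), which are the partitions used here. A recovery threshold does not by itself give an efficiency bound, since an estimator can average over many uncertain matches without identifying any of them.

We make two contributions. Both concern Gaussian, serially independent errors with an approximately block-diagonal covariance, under the assumptions of Section 3.1.

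First, we compute the Fisher information of such a panel when its rows are shuffled. This gives a local minimax lower bound for all estimators of the ATT. The groups of dependent units may be arbitrarily large, as in a stationary sequence.

Second, we modify the three-step procedure of FMM so that, with suitable tuning, it attains the bound. To our knowledge, this is the first exact efficiency bound for a treatment effect when $T_0$ is of order $\log N$ and the dependence must be learned.

We find that the gain can appear abruptly. For the cross-sectional covariance in the FMM simulations, it jumps from zero to its full value at $T_0\approx6.95\log N$. For equicorrelated groups, the full gain is available well before pairwise correlations reveal the groups. These thresholds are asymptotic. For scale, $T_0/\log N$ is about 13 in the FMM application.

Section 2 describes the partition that governs the bound. Section 3 gives the model, the estimator and the theorem. Section 4 evaluates the bound in specific designs, and Section 5 discusses its scope. The theorem is proved in the Appendix.

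## 2 Weak cross-sectional dependence

Let $\Sigma$ be the $N\times N$ covariance matrix of one period's errors $\xi_t=(\xi_{1,t},\dots,\xi_{N,t})^\top$. For $B\subseteq[N]=\{1,\dots,N\}$, let $\Sigma_B$ be the principal submatrix and put $h(B)=\frac12\log\det\Sigma_B$. For a partition $\mathcal P$ of $[N]$, put $h(\mathcal P)=\sum_{B\in\mathcal P}h(B)$. Let $\Sigma^{\mathcal P}$ be $\Sigma$ with all entries between different blocks set to zero.

For $g\ge0$, define

$$
f_g(\mathcal P)=h(\mathcal P)+g\,(N-|\mathcal P|). \tag{2.1}
$$

When $g=\log N/T_0$, this is a description length per period. Grouping correlated units lowers the entropy of their errors, while naming each additional member of a group costs $\log N$.

Fix a minimiser $\mathcal P_g$ of $f_g$, taking $\mathcal P_0=\{[N]\}$. Let $d_i(\mathcal P)$ be the variance of $\xi_{i,t}$ given the other errors in its block, and set

$$
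v_N(g)=\frac1N\sum_{i=1}^N d_i(\mathcal P_g). \tag{2.2}
$$

The partitions become finer as $g$ grows (Lemma A.2). Thus $v_N$ is nondecreasing and at most $\operatorname{tr}\Sigma/N$.

For disjoint sets, put

$$
K(A_1,\dots,A_l)=\sum_{j}h(A_j)-h\Big(\bigcup_j A_j\Big).
$$

This is the Kullback–Leibler divergence between the joint law of the $l$ error vectors and the product of their laws. It cannot decrease when the sets are enlarged. The shared information of a set $A$ is

$$
\mathrm{SI}(A)=\min \frac{K(A_1,\dots,A_l)}{l-1},
$$

where the minimum is over partitions of $A$ into $l\ge2$ nonempty parts.

## 3 The methodology

### 3.1 Setup and assumptions

Units are observed at $t=1,\dots,T$, with $T=T_0+1$. The treatment $Z_i$ is applied at time $T$, when we observe $Y_{i,T}=Y_{i,T}(Z_i)$. The target is $\tau=\mathbb E[Y_{i,T}(1)-Y_{i,T}(0)\mid Z_i=1]$. In the baseline model below, only $T_0$ and $\Sigma$ change with $N$.

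**Assumption 3.1.** *Sampling and propensity score.*

The pairs $(\lambda_i,Z_i)$ are i.i.d. The loadings $\lambda_i\in\mathbb R^r$ are bounded and have a Lebesgue density, and $r$ is known. With $x=(1,\lambda^\top)^\top$ and $\beta=(\beta_0,\beta_1^\top)^\top$,

$$
e(\lambda)=\Pr(Z=1\mid\lambda)=\{1+\exp(-x^\top\beta)\}^{-1}.
$$

**Assumption 3.2.** *Outcomes.*

We have

$$
Y_{i,t}=\lambda_i^\top F_t+\xi_{i,t}\quad(t\le T_0),\qquad Y_{i,T}(z)=\mu_z(\lambda_i)+\xi_{i,T}.
$$

The factors are nonrandom, with $n^{-1}\sum_{t\le n}F_tF_t^\top\to I_r$. The functions $\mu_0,\mu_1$ are bounded and measurable.

**Assumption 3.3.** *Approximately clustered Gaussian errors.*

The vectors $\xi_1,\dots,\xi_T$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the loadings and treatments. The eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a fixed $M$. For every $\epsilon>0$ there is an $m$ such that, for all large $N$, some partition $\mathcal Q$ with blocks of size at most $m$ satisfies

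$$
\|\Sigma-\Sigma^{\mathcal Q}\|_F^2\le\epsilon N.
$$

The last condition holds for bounded clusters, and for stationary errors on a line or a lattice box, which can be cut into intervals or cubes. It can fail for dependence along an expander graph.

**Assumption 3.4.** *Length of the panel.*

We have $\log N/T_0\to\gamma\in[0,\infty)$. For all $g\ge0$ near $\gamma$, $v_N(g)\to v(g)$, and $v$ is continuous at $\gamma$.

Since $v_N$ is monotone and bounded, it always converges along a subsequence. The limit is continuous at all but countably many points.

To state the bound, put $\eta=\mathbb E[Z]$ and $\Delta=\mu_1-\mu_0-\tau$. Let $\kappa$ be the coefficient, and $\varrho=\Delta-x^\top\kappa$ the residual, in the population regression of $\Delta$ on $x$ with weights $e(1-e)$. Define

$$
a=a(Z,\lambda)=\frac{Z-e}{\eta(1-e)},\qquad \chi=\frac{e\Delta+(Z-e)x^\top\kappa}{\eta},
$$

$$
V(\gamma)=\mathbb E[\chi^2]+\mathbb E[a^2]\,v(\gamma). \tag{3.1}
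$$

For diagonal $\Sigma$, this is the bound of Chen, Hong and Tarozzi (2008).

We measure efficiency over a neighbourhood $\mathcal M_N(H)$ of the baseline model. It consists of the laws obtained by the following operations:

- relabelling the rows and columns of $\Sigma$ by any permutation $\pi$;
- multiplying the density of $\lambda$ by $1+N^{-1/2}\phi(\lambda)$, where $\mathbb E\phi=0$;
- replacing $\beta$ by $\beta+N^{-1/2}\nu$;
- adding $N^{-1/2}\psi_{i,z}(\lambda_i)$ to $Y_{i,T}(z)$.

Here $\phi$, $\nu$ and the $\psi_{i,z}$ are bounded by $H$. Every such law $P$ satisfies the latent ignorability and logistic assumptions of FMM. Its ATT is $\tau_P=N^{-1}\sum_i\mathbb E_P[Y_{i,T}(1)-Y_{i,T}(0)\mid Z_i=1]$. The minimax risk, with the loss truncated at $L$, is

$$
R_N(H,L)=\inf_{\tilde\tau}\ \sup_{P\in\mathcal M_N(H)}\mathbb E_P\min\{N(\tilde\tau-\tau_P)^2,L\}.
$$

### 3.2 Estimation strategy

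The estimator has three steps and two integer tuning parameters, $k$ and $p$. The first $p$ periods are reserved for the weights. The first $\lfloor\sqrt N\rfloor$ units form a pilot sample, and $\sum'$ denotes a sum over the other units. Any undefined quantity is set to zero.

In the first step we estimate the loadings and the peers. Apply uncentred principal components to the next $n=\min\{T_0-p,\lfloor\log^2N\rfloor\}$ periods, with $\hat F^\top\hat F/n=I_r$. This gives loadings $\hat\lambda_i$ and residual vectors $\hat\xi_i\in\mathbb R^n$. Compute $\widehat{\mathrm{SI}}$ from the matrix $\hat S_{ij}=\hat\xi_i^\top\hat\xi_j/(n-r)$. A set $A$ is *accepted* if it is a singleton, or if

$$
|A|\le k\quad\text{and}\quad\widehat{\mathrm{SI}}(A)>\frac{\log N}{n}+\frac1k .
$$

Among accepted sets containing $i$, let $\hat B_i$ minimise the residual variance, under $\hat S$, of the regression of unit $i$ on the other members. Call this variance $\hat d_i$. Row $i$ of the matrix $\hat W$ has a one on the diagonal, the negated regression coefficients on $\hat B_i\setminus\{i\}$, and zeros elsewhere.

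In the second step we estimate the weights. Noise in the loadings distorts plug-in odds by a relative amount of order $1/T_0$, which here can far exceed $N^{-1/2}$. We remove it by the complex-variable correction of Stefanski (1989); see McCaffrey, Lockwood and Setodji (2013) for corrected weights in causal inference.

Let $y_i=(Y_{i,1},\dots,Y_{i,p})^\top$, and let $\hat P$ project onto the top $r$ eigenvectors of $\sum_iy_iy_i^\top$. Let $\hat w$ be the last column of $I-\hat P$, scaled to unit length. For $\vartheta=(\alpha,\theta,w)$, put

$$
q(y;\vartheta)=\exp(\alpha+\theta^\top y)\cos(\|\theta\|\,w^\top y),\qquad A_i(\vartheta)=Z_i-(1-Z_i)\,q(y_i;\vartheta).
$$

Call $\vartheta$ *admissible* if $w=\hat w$, $\hat P\theta=\theta$ and $|\alpha|+\|\theta\|\le p$. As in covariate balancing (Imai and Ratkovic, 2014), choose an admissible $\hat\vartheta$ minimising $\|\sum'A_i(\vartheta)\hat x_i\|$, where $\hat x_i=(1,\hat\lambda_i^\top)^\top$. Write $\hat A_i=A_i(\hat\vartheta)$.

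In the third step we adjust the outcomes and weight them. On the pilot sample, fit $\hat\mu_0$ and $\hat\mu_1$ by least squares on polynomials of degree at most $p$ in $\hat\lambda_i$, and fit $\hat e$ by logistic regression. Let $\hat\varrho$ be the residual function from regressing $\hat\mu_1-\hat\mu_0$ on $\hat x_i$ in the pilot sample, with weights $\hat e(1-\hat e)$. Put $\hat\omega=\hat\mu_0+(1-\hat e)\hat\varrho$ and

$$
\tilde Y_i=Y_{i,T}-\hat\omega(\hat\lambda_i)+\sum_{j\ne i}\hat W_{ij}\{Y_{j,T}-\hat\mu_{Z_j}(\hat\lambda_j)\}.
$$

The estimator and its estimated variance are

$$
\hat\tau=\frac{\sum'\hat A_i\tilde Y_i}{\sum'Z_i},\qquad
\hat V=\frac{N\sum'\hat A_i^2(\tilde Y_i-Z_i\hat\tau)^2}{(\sum'Z_i)^2}. \tag{3.2}
$$

**Theorem 3.1.** *Suppose Assumptions 3.1–3.4 hold.*

*(i) We have*

$$
\lim_{H,L\to\infty}\ \liminf_{N\to\infty}R_N(H,L)\ \ge\ V(\gamma).
$$

*This remains true for estimators that observe the loadings and factors and know the baseline model up to the labelling of $\Sigma$.*

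*(ii) There are tuning sequences $k_N,p_N$ such that, for every $H$ and under every sequence $P_N\in\mathcal M_N(H)$,*

$$
\sqrt N(\hat\tau-\tau_{P_N})\xrightarrow{d}\mathcal N\big(0,V(\gamma)\big),\qquad \hat V\xrightarrow{p}V(\gamma).
$$

*The tuning sequences may depend on the baseline model, but not on the labelling or the perturbation. In particular, equality holds in (i).*

The proof is in Appendix A.

**Remark 3.1 (Room for improvement in the FMM variance).** Let $\tau_0=\mathbb E[Y_{i,T}(0)\mid Z_i=1]$. Let $\varrho_0$ be the residual from regressing $(\mu_0-\tau_0)/(1-e)$ on $x$ with weights $e(1-e)$. In our model, the influence function in Theorem 3.1 of FMM rearranges to

$$
\chi+(Z-e)(\varrho+\varrho_0)/\eta+a\,\xi_{i,T}.
$$

The three terms are orthogonal. Averaged over units, their variance formula therefore exceeds $V(\gamma)$ by

$$
\eta^{-2}\,\mathbb E\big[e(1-e)(\varrho+\varrho_0)^2\big]+\mathbb E[a^2]\Big\{\frac{\operatorname{tr}\Sigma}{N}-v(\gamma)\Big\}.
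$$

The first term is the familiar gain from outcome regression. The second is the entire gain available from cross-sectional dependence. We use the FMM formula only as a benchmark and do not rely on their theorem.

**Remark 3.2 (Unit-specific perturbations).** The least favourable shift $\psi_{i,z}$ is proportional to $d_i(\mathcal P_\gamma)$. If $N^{-1}\sum_i\{d_i(\mathcal P_\gamma)-v(\gamma)\}^2\to0$, the same proof works with a shift common to all units. This covers the autoregressive and equicorrelated designs below.

## 4 Study of specific designs

All errors in this section have unit variance, so $v=1$ means that dependence brings no gain.

### 4.1 Baseline design

Let $\Sigma_{ij}=\rho^{|i-j|}$ with $0<|\rho|<1$, and put $\gamma^*=-\frac12\log(1-\rho^2)$. The variance of an error given any set of its predecessors is at least $1-\rho^2$. Hence $h(B)\ge-\gamma^*(|B|-1)$, with equality for intervals, and

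$$
f_\gamma(\mathcal P)\ge(\gamma-\gamma^*)(N-|\mathcal P|). \tag{4.1}
$$

The minimiser consists of singletons if $\gamma>\gamma^*$, and of a single block if $\gamma<\gamma^*$. Assumption 3.4 thus holds for $\gamma\neq\gamma^*$, with

$$
v(\gamma)=\begin{cases}1,&\gamma>\gamma^*,\\[3pt] \dfrac{1-\rho^2}{1+\rho^2},&\gamma<\gamma^*.\end{cases}
$$

The FMM simulations use this cross-sectional covariance with $\rho=1/2$. Then $1/\gamma^*\approx6.95$, and $v$ drops from $1$ to $0.6$.

### 4.2 Additional designs

*Stationary sequences.* Suppose the spectral density is bounded above and away from zero. Let $\sigma_\infty^2$ be the one-step prediction variance, and put $\gamma^*=-\frac12\log\sigma_\infty^2$. Inequality (4.1) still holds, so $v(\gamma)=1$ for $\gamma>\gamma^*$. For $\gamma<\gamma^*$,

$$
h(\mathcal P_\gamma)\le f_\gamma(\{[N]\})=-(\gamma^*-\gamma)N+o(N),
$$

and Lemma A.1 gives $\limsup v_N(\gamma)<1$.

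*Equicorrelated groups.* Suppose the units form independent groups of size $m\ge2$, with within-group correlation $\rho\in(0,1)$. For $\gamma>0$, no optimal block crosses groups. A block of size $l$ contributes

$$
\tfrac12(l-1)\log(1-\rho)+\tfrac12\log\{1+(l-1)\rho\}+\gamma(l-1).
$$

This is concave in $l$ and zero at $l=1$, so it is at least $(l-1)/(m-1)$ times its value at $m$. Put

$$
\gamma_m^*=-\tfrac12\log(1-\rho)-\frac{\log\{1+(m-1)\rho\}}{2(m-1)}.
$$

It follows that $v(\gamma)=1$ for $\gamma>\gamma_m^*$. For $\gamma<\gamma_m^*$ the groups stay whole, and

$$
v(\gamma)=\frac{(1-\rho)\{1+(m-1)\rho\}}{1+(m-2)\rho}.
$$

With $\rho=0.2$ and $m=20$, the full gain is available above $T_0\approx14.2\log N$. Pairwise screening needs much more. Two independent series have sample correlation above $\rho$ with probability $(1-\rho^2)^{T_0/2+o(T_0)}$. Each unit therefore has polynomially many such false partners, in expectation, until $T_0\approx49\log N$.

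*Heterogeneous pairs.* Suppose the units form independent pairs. Let their correlations be bounded away from $\pm1$, with an empirical distribution converging to a continuous law. Then

$$
v(\gamma)=1-\mathbb E\big[\rho^2\,\mathbf 1\{\rho^2>1-\exp(-2\gamma)\}\big],
$$

so the gain can also arrive gradually.

## 5 Conclusion

In the model of Section 3.1, criterion (2.1) determines how far cross-sectional dependence can lower the variance of weighting on latent loadings. Dependence within the optimal blocks can be used in full. Dependence between them is of no first-order use to any estimator.

The result does not cover non-Gaussian or serially dependent errors, separate shocks in the two potential outcomes, or the jump points of $v$. It also leaves open sparse covariances that are not approximately clustered. The estimator establishes that the bound is sharp, but it searches over about $N^k$ sets, and we give neither a data-driven tuning rule nor a finite-sample guarantee.

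## A Appendix

### A.1 Proof of Theorem 3.1

We use six lemmas. The first two concern partitions, the next two show what can be learned, and the last two compute the information in a shuffled panel.

Write

$$
\Sigma^*=\Sigma^{\mathcal P_\gamma},\qquad\Omega=(\Sigma^*)^{-1},\qquad d_i=d_i(\mathcal P_\gamma)=1/\Omega_{ii},\qquad W=\operatorname{diag}(d)\,\Omega .
$$

Thus $(W\xi_t)_i$ is the residual of $\xi_{i,t}$ on the rest of its block. These objects are relabelled together with $\Sigma$, and all estimates below are uniform over relabellings. Constants $C$ do not depend on $N$, $k$ or $p$; subscripts show additional dependence. For $l\times l$ covariance matrices, let

$$
D(\Gamma\|\Gamma')=\tfrac12\{\operatorname{tr}(\Gamma'^{-1}\Gamma)-\log\det(\Gamma'^{-1}\Gamma)-l\}.
$$

Every $\Sigma^{\mathcal P}$ has its spectrum in $[1/M,M]$. On such matrices, the inverse, the residual variances and the matrix of residual coefficients are Lipschitz in the Frobenius norm, with constants depending only on $M$.

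**Lemma A.1.** *If $\mathcal P'$ refines $\mathcal P$, the quantities*

$$
\|\Sigma^{\mathcal P}-\Sigma^{\mathcal P'}\|_F^2,\qquad h(\mathcal P')-h(\mathcal P),\qquad\sum_i\{d_i(\mathcal P')-d_i(\mathcal P)\}
$$

*are within constant factors of one another.*

*Proof.* Put $\Gamma=\Sigma^{\mathcal P}$ and $\Gamma'=\Sigma^{\mathcal P'}$. Since $\operatorname{tr}(\Gamma'^{-1}\Gamma)=N$, the second quantity equals $D(\Gamma\|\Gamma')=\frac12\sum_j(\ell_j-1-\log\ell_j)$. Here $\ell_j\in[M^{-2},M^2]$ are the eigenvalues of $\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2}$. This is comparable to $\sum_j(\ell_j-1)^2$, and hence to the first quantity.

Let $U,U'$ be the two matrices of residual coefficients. By Pythagoras, the third quantity equals $\mathbb E\|(U'-U)\xi_t\|^2$, which is comparable to $\|U'-U\|_F^2$. By the Lipschitz property, it is at most $C$ times the first. Conversely, $\Gamma^{-1}=\operatorname{diag}(d(\mathcal P))^{-1}U$ gives

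$$
\|\Gamma-\Gamma'\|_F^2\le C\|U-U'\|_F^2+C\sum_i\{d_i(\mathcal P')-d_i(\mathcal P)\}^2,
$$

which is at most $C$ times the third. ∎

**Lemma A.2.** *(a) If $A_1,\dots,A_l$ lie in distinct blocks of $\mathcal P_g$, then $K(A_1,\dots,A_l)\le g(l-1)$. Hence a set with $\mathrm{SI}>g$ lies within one block.*

*(b) Every nonsingleton block of $\mathcal P_g$ has $\mathrm{SI}\ge g$. The same holds for a minimiser of $f_g$ among the refinements of a given partition. In particular, $\mathcal P_{g'}$ refines $\mathcal P_g$ when $g'>g$.*

*(c) For every $\epsilon>0$ there is an $\epsilon'>0$ such that, for large $N$,*

$$
f_\gamma(\mathcal P)\le f_\gamma(\mathcal P_\gamma)+\epsilon'N\quad\Longrightarrow\quad\|\Sigma^{\mathcal P}-\Sigma^*\|_F^2\le\epsilon N .
$$

*Proof.* Parts (a) and (b) are known properties of principal partitions. If (a) failed, merging the $l$ blocks would lower $f_g$, by monotonicity of $K$. If (b) failed, splitting the block would lower $f_g$.

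For $\gamma=0$, part (c) follows from Lemma A.1. Otherwise take $0<\delta<\gamma$, and put $\mathcal A=\mathcal P_{\gamma+\delta}$ and $\mathcal C=\mathcal P_{\gamma-\delta}$. Write $\wedge$ for the common refinement and $\vee$ for the finest common coarsening.

Passing from $\mathcal P$ to $\mathcal P\wedge\mathcal C$ adds, say, $l_1$ blocks. By (a), it raises $h$ by some $y_1\le(\gamma-\delta)l_1$. Near-optimality gives $\delta l_1\le\gamma l_1-y_1\le\epsilon'N$. So $y_1\le\gamma\epsilon'N/\delta$.

To pass from $\mathcal P$ to $\mathcal P\vee\mathcal A$, take each block of $\mathcal A$ in turn and merge the current blocks that meet it. Suppose this removes $l_2$ blocks in all. By (b) and monotonicity of $K$, it lowers $h$ by some $y_2\ge(\gamma+\delta)l_2$. Since $y_2-\gamma l_2\le\epsilon'N$, we obtain $y_2\le(\gamma+\delta)\epsilon'N/\delta$.

Consider a pair of units joined by exactly one of $\mathcal P$ and $\mathcal P_\gamma$. It is joined by $\mathcal P$ but not $\mathcal P\wedge\mathcal C$, or by $\mathcal P\vee\mathcal A$ but not $\mathcal P$, or by $\mathcal C$ but not $\mathcal A$. Lemma A.1 gives

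$$
\|\Sigma^{\mathcal P}-\Sigma^*\|_F^2\le C\big[y_1+y_2+N\{v_N(\gamma+\delta)-v_N(\gamma-\delta)\}\big].
$$

Choose $\delta$ by Assumption 3.4, and then choose $\epsilon'$. ∎

Refining a partition lowers its penalty. Lemma A.1 therefore also gives, for any $\mathcal Q$,

$$
f_\gamma(\mathcal P_\gamma\wedge\mathcal Q)\le f_\gamma(\mathcal P_\gamma)+C\|\Sigma-\Sigma^{\mathcal Q}\|_F^2. \tag{A.1}
$$

Given $\zeta>0$, call two units *linked* if $|\Sigma_{ij}|>\zeta$. Let $\mathcal C(A)$ be the partition of $A$ into the connected components of the links inside $A$.

**Lemma A.3.** *Fix $m$, $\bar y>0$ and $\epsilon>0$. Let $S$ be the uncentred sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors, and let $K_S$ denote $K$ computed from $S$. If $\zeta$ is small enough, then for large $n$, all $|A|\le m$ and all $y\le\bar y$,*

$$
\Pr\{D(S_A\|\Sigma_A)\ge y\}\le\exp\{-n(y-\epsilon/2)\},\qquad
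\Pr\{K_S(\mathcal C(A))\ge y\}\le\exp\{-n(y-\epsilon)\},
$$

*and $K(\mathcal C(A))\le\epsilon$. At most $C_{m,\zeta}N^{l-1}$ such sets contain a given unit and have $l$ components.*

*Proof.* The law of $D(S_A\|\Sigma_A)$ depends only on $n$ and $|A|$, so we may take $\Sigma_A=I$. The rate function of $S_A$ in Cramér's theorem is then $D(\cdot\|I)$ (Dembo and Zeitouni, 1998). This gives the first bound, uniformly in $y$ by using a finite grid.

Let $\mathcal C=\mathcal C(A)$. Since $S_A^{\mathcal C}$ minimises $D(S_A\|\cdot)$ over block-diagonal matrices,

$$
K_S(\mathcal C)=D(S_A\|S_A^{\mathcal C})\le D(S_A\|\Sigma_A^{\mathcal C}).
$$

We have $\|\Sigma_A-\Sigma_A^{\mathcal C}\|_F\le m\zeta$, and $S_A$ is bounded when $D(S_A\|\Sigma_A)\le\bar y$. On that event, $K_S(\mathcal C)\le D(S_A\|\Sigma_A)+\epsilon/2$ for small $\zeta$. This proves the second bound. Setting $S=\Sigma$ proves the third.

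Finally, $\sum_j\Sigma_{ij}^2\le M^2$, so each unit has at most $M^2/\zeta^2$ links. A component therefore has boundedly many possibilities once one of its members is given. ∎

**Lemma A.4.** *Let $S$ be as in Lemma A.3, based on $n-r$ vectors, with $\log N/n\to\gamma$. Apply the peer selection of Section 3.2 to any $\hat S$ with $\max_{i,j}|\hat S_{ij}-S_{ij}|=o_p(1)$. There are numbers $\epsilon_k\to0$ such that, for each fixed $k$ and with probability tending to one,*

$$
\|\hat W-W\|_F^2+\|\hat d-d\|^2\le\epsilon_kN,\qquad\max_{i,j}|\hat W_{ij}|\le C_k .
$$

*Moreover, after deleting $o_p(N)$ rows, each column of $\hat W$ has at most $C_k$ nonzero entries.*

*Proof.* Put $\delta=1/k$. Apply Lemma A.3 with $m=k$, $\epsilon=\delta/4$ and $\bar y=k(\gamma+1)+2$.

A union bound over at most $N^k$ sets shows that, with probability tending to one, $D(S_A\|\Sigma_A)\le k\gamma+2$ for all $|A|\le k$. All these $S_A$ then lie in a fixed compact set of positive definite matrices. Hence all regression coefficients and residual variances are bounded by $C_k$. Replacing $S$ by $\hat S$ changes them, and every value of $K_S$, by $o_p(1)$ uniformly.

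Call unit $i$ *bad* if it belongs to a set $A$, with $|A|\le k$, of one of two kinds:

- $A$ has $l\ge2$ components and $K_S(\mathcal C(A))\ge(\gamma+\delta/2)(l-1)$;
- $A$ is connected and $\|S_A-\Sigma_A\|_F>n^{-1/4}$.

The first event has probability at most

$$
C_k\sum_{l=2}^kN^{l-1}\exp\big[-(n-r)\{(\gamma+\delta/2)(l-1)-\delta/4\}\big]\to0.
$$

The second has probability at most $C_kn^{-1/2}$, by Chebyshev's inequality. So there are $o_p(N)$ bad units.

For a good unit $i$, every accepted set containing $i$ is connected. This proves the claim about columns. Every such nonsingleton set has $\mathrm{SI}>\gamma$, so it lies in the block of $\mathcal P_\gamma$ containing $i$. Conversely, a set containing $i$ with size at most $k$ and $\mathrm{SI}\ge\gamma+2\delta$ is connected, by the third bound of Lemma A.3. It is therefore accepted.

Let $\mathcal Q$ minimise $\|\Sigma-\Sigma^{\mathcal Q}\|_F$ among partitions with blocks of size at most $k$. Let $\mathcal R$ minimise $f_{\gamma+2\delta}$ among its refinements. By Lemma A.2(b), the block of $\mathcal R$ containing a good unit is accepted. Let $d_i'$ be the population residual variance of unit $i$ on the rest of $\hat B_i$. Then, uniformly over good units,

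$$
d_i\le d_i'\le d_i(\mathcal R)+o_p(1).
$$

By (A.1), $f_\gamma(\mathcal R)\le f_\gamma(\mathcal P_\gamma)+2\delta N+C\|\Sigma-\Sigma^{\mathcal Q}\|_F^2$. Assumption 3.3 and Lemma A.2(c) now give

$$
\lim_{k\to\infty}\limsup_{N\to\infty} N^{-1}\sum_i|d_i(\mathcal R)-d_i|=0.
$$

By Pythagoras, the population residual coefficients on $\hat B_i$ are within squared distance $M(d_i'-d_i)$ of row $i$ of $W$. For good units, the sample coefficients and variances differ from the population ones by $o_p(1)$, uniformly. Summing over units completes the proof, since the bad rows contribute $o_p(N)$. ∎

Now let $X$ be an $N\times T$ matrix with independent $\mathcal N(0,\Sigma)$ columns. Let $\Xi$ be obtained by moving row $i$ to position $\Pi(i)$, where $\Pi$ is an independent uniform permutation. We write $\operatorname{Ent}$ for Shannon or differential entropy, and set

$$
\mathcal H(\Sigma)=\frac{\operatorname{Ent}(\Xi)}{T}-\frac N2(1+\log2\pi).
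$$

**Lemma A.5.** *Under Assumption 3.3, if $\log N/T\to\gamma$, then $\mathcal H(\Sigma)=\min_{\mathcal P}f_\gamma(\mathcal P)+o(N)$.*

*Proof.* Fix a small $\epsilon$, and take $m$ and $\mathcal Q$ from Assumption 3.3.

*Upper bound.* Put $\mathcal R=\mathcal P_\gamma\wedge\mathcal Q$. Round the entries of $\Sigma^{\mathcal R}$ to multiples of $\epsilon/m$. This gives a block-diagonal matrix $\Gamma$ within $\epsilon$ of $\Sigma^{\mathcal R}$ in operator norm.

The relabelled matrix $\Gamma_\Pi$ takes at most $C_{m,\epsilon}^N N^{N-|\mathcal R|}$ values. Indeed, it is specified by one representative per block, an assignment of the other units to representatives, and at most $mN$ entries from a finite grid.

Now $\operatorname{Ent}(\Xi)\le\operatorname{Ent}(\Gamma_\Pi)+\operatorname{Ent}(\Xi\mid\Gamma_\Pi)$. The last term is at most the cross-entropy relative to independent $\mathcal N(0,\Gamma_\Pi)$ columns. Since $\operatorname{tr}(\Gamma^{-1}\Sigma)=\operatorname{tr}(\Gamma^{-1}\Sigma^{\mathcal R})=N+O(\epsilon N)$, inequality (A.1) gives, for large $N$,

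$$
\mathcal H(\Sigma)\le f_\gamma(\mathcal R)+C\epsilon N\le f_\gamma(\mathcal P_\gamma)+C'\epsilon N .
$$

*Lower bound.* Computing the mutual information of $\Pi$ and $\Xi$ in two ways, and using subadditivity, gives

$$
\operatorname{Ent}(\Xi)\ge\operatorname{Ent}(X)+\log N!-\sum_{B\in\mathcal Q}\operatorname{Ent}(\Pi_B\mid\Xi), \tag{A.2}
$$

where $\Pi_B$ is the restriction of $\Pi$ to $B$.

For each $B$, list the injections $B\to[N]$ whose rows in $\Xi$ have sample covariance within a fixed distance of $\Sigma_B$. Choose this distance so small that $K(\mathcal C)$ changes by at most $\epsilon$ for every partition $\mathcal C$ of $B$. The list $\mathcal L_B$ is a function of $\Xi$. It contains $\Pi_B$ with probability $1-o(1)$, uniformly in $B$.

The length of the list is unchanged if we use the rows of $X$. The link components of a tuple of these rows induce a partition $\mathcal C$ of $B$. By Lemma A.3, at most $C_{m,\epsilon}N^{|\mathcal C|}$ tuples induce $\mathcal C$. Each is listed with probability at most $\exp[-T\{K(\mathcal C)-2\epsilon\}]$.

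By first revealing whether $\Pi_B$ is in the list, and then applying Jensen's inequality, we obtain for large $N$

$$
\begin{aligned}
\operatorname{Ent}(\Pi_B\mid\Xi)&\le\log2+o(1)\,m\log N+\log(1+\mathbb E|\mathcal L_B|)\\
&\le T\max_{\mathcal C}\{\gamma|\mathcal C|-K(\mathcal C)\}+3\epsilon T .
\end{aligned}
$$

The maximising partitions together form a partition $\mathcal P$ of $[N]$. Since $\log N!=T\{\gamma N+o(N)\}$, inequality (A.2) becomes

$$
\mathcal H(\Sigma)\ge f_\gamma(\mathcal P)-\{h(\mathcal Q)-h([N])\}-4\epsilon N .
$$

The term in braces is at most $C\epsilon N$, by Lemma A.1. ∎

Until the end of the proof of part (i), $\xi_1,\dots,\xi_T$ denote the columns of $\Xi$. Let $s$ be minus the gradient of the log density of $\Xi$ with respect to its last column. Then

$$
s=\mathbb E[\Sigma_\Pi^{-1}\xi_T\mid\Xi].
$$

Put $s^*=\Omega_\Pi\xi_T$. The next lemma says that the shuffled panel has approximately the score of a panel with known covariance $\Sigma^*$.

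**Lemma A.6.** *We have $\mathbb E\|s-s^*\|^2=o(N)$. There are also functions $\check d_i\in[1/M,M]$ of $\xi_1,\dots,\xi_{T_0}$ with $\mathbb E\|\check d-d_\Pi\|^2=o(N)$.*

*Proof.* Fix $0<\delta<1/(2M)$. The matrix $\Sigma-\delta I$ satisfies Assumption 3.3. Adding independent $\mathcal N(0,\delta)$ noise to each entry of its shuffled panel produces the law of $\Xi$.

By de Bruijn's identity, the derivative of entropy with respect to the added variance is half the total location Fisher information. That information decreases as noise is added (Stam, 1959). The columns are exchangeable, so the total information of $\Xi$ is $T\,\mathbb E\|s\|^2$. Therefore

$$
\tfrac\delta2\,\mathbb E\|s\|^2\le\mathcal H(\Sigma)-\mathcal H(\Sigma-\delta I).
$$

Let $\mathcal P$ minimise criterion (2.1) for $\Sigma-\delta I$ at $g=\gamma$. By Lemma A.5, the right side is at most

$$
\tfrac12\log\frac{\det\Sigma^{\mathcal P}}{\det(\Sigma^{\mathcal P}-\delta I)}+o(N)\le\tfrac\delta2\operatorname{tr}\{(\Sigma^{\mathcal P})^{-1}\}+C\delta^2N+o(N).
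$$

The criteria for $\Sigma$ and $\Sigma-\delta I$ differ uniformly by at most $C\delta N$. So $\mathcal P$ nearly minimises $f_\gamma$, and Lemma A.2(c) applies. Letting $N\to\infty$ and then $\delta\to0$ yields

$$
\mathbb E\|s\|^2\le\operatorname{tr}\Omega+o(N). \tag{A.3}
$$

Apply Lemma A.4 to the pre-treatment errors themselves, with $k$ growing slowly. Project each $\hat d_i$ onto $[1/M,M]$, and each row of $\hat W$ onto the ball of radius $M$. These sets contain the true values. We obtain $\check d$ and $\check W$ whose mean squared errors are $o(N)$.

Put $\check s=\operatorname{diag}(\check d)^{-1}\check W\xi_T$. Given $\Pi$, the last column is independent of the others, so $\mathbb E\|\check s-s^*\|^2=o(N)$. Because $\check s$ is a function of $\Xi$,

$$
\mathbb E\langle s,\check s\rangle=\mathbb E\langle\Sigma_\Pi^{-1}\xi_T,\check s\rangle=\operatorname{tr}\Omega+o(N).
$$

Also $\mathbb E\|\check s\|^2=\operatorname{tr}(\Omega\Sigma\Omega)+o(N)=\operatorname{tr}\Omega+o(N)$. Together with (A.3), these give $\mathbb E\|s-\check s\|^2=o(N)$. ∎

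#### Proof of part (i)

Write $V=V(\gamma)$ and $a_i=a(Z_i,\lambda_i)$, always with the baseline function $a$. Differentiating the ATT shows that, uniformly over $\mathcal M_N(H)$,

$$
\sqrt N(\tau_P-\tau)=\mathbb E\big[\chi\{\phi+(Z-e)x^\top\nu\}\big]+\frac1N\sum_i\mathbb E[a_i\psi_{i,Z_i}(\lambda_i)]+o(1). \tag{A.4}
$$

Fix $H_0$. For $|u|\le H_0$, take

$$
\phi=ue\Delta/\eta,\qquad\nu=u\kappa/\eta,\qquad\psi_{i,z}=u\,d_i\,a(z,\cdot).
$$

These laws belong to $\mathcal M_N(CH_0)$. Their ATT $\tau_u$ does not depend on the labelling, and (A.4) gives $\sqrt N(\tau_u-\tau)=uV+o(1)$.

Let $P_u$ be their mixture over a uniform labelling $\Pi$. Give the statistician the loadings and factors, and hence the pre-treatment errors. Let $\check P_u$ be defined like $P_u$, with $\check d_i$ in place of $d_i$. Given $\Pi$, the loadings, the treatments and the pre-treatment errors, the two laws differ by a Gaussian shift. Their Kullback–Leibler divergence is therefore at most

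$$
CH_0^2N^{-1}\,\mathbb E\|\check d-d_\Pi\|^2\to0.
$$

So they merge in total variation, uniformly in $u$.

Under $\check P_u$, the shift of the last column is a function of observed variables. The score for $u$ is thus the sum of the score of $(\lambda_i,Z_i)_{i\le N}$ and

$$
N^{-1/2}\sum_ia_i\check d_is_i .
$$

The first part has variance $\mathbb E[\chi^2]+o(1)$. The two parts are orthogonal, because $\Xi$ is independent of the loadings and treatments, and $\mathbb E[\check d_is_i]=0$.

The $a_i$ are i.i.d., with mean $\bar a=O(N^{-1/2})$ and variance $\mathbb E[a^2]+o(1)$. Their second-moment matrix has bounded operator norm. By Lemma A.6, we may therefore replace $s$ by $s^*$ at a cost of $o(1)$ in $L^2$.

Given $\Pi$ and the earlier columns, $s^*$ is centred, its covariance has bounded operator norm, and its coordinates have variances $1/d_i$. Hence

$$
\frac1N\mathbb E\Big(\sum_ia_i\check d_is_i^*\Big)^2=\{\mathbb E[a^2]+o(1)\}\,\frac1N\sum_i\mathbb E\frac{\check d_i^{\,2}}{d_i}+O(\bar a^2)\to\mathbb E[a^2]\,v(\gamma).
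$$

The Fisher information of $\check P_u$ thus tends to $V$, uniformly in $u$.

Give $u$ the prior density $H_0^{-1}\cos^2\{\pi u/(2H_0)\}$, whose information is $\pi^2/H_0^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error of any $\tilde u$ under $\check P_u$ from below by

$$
\{V+\pi^2/H_0^2+o(1)\}^{-1}.
$$

Given an estimator $\tilde\tau$, let $\tilde u$ be $\sqrt N(\tilde\tau-\tau)/V$ clipped to $[-H_0,H_0]$. Its loss is bounded, so the same lower bound holds under $P_u$, up to $o(1)$. Moreover,

$$
V^2(\tilde u-u)^2\le\min\{N(\tilde\tau-\tau_u)^2,\,4V^2H_0^2\}+o(1).
$$

It follows that

$$
\liminf_{N\to\infty}R_N(CH_0,4V^2H_0^2)\ge\frac{V^2}{V+\pi^2/H_0^2}.
$$

Let $H_0\to\infty$, noting that $R_N$ is nondecreasing in both arguments. ∎

#### Proof of part (ii)

We first work under the baseline model with an arbitrary labelling. The symbols $o_p$ and $O_p$ refer to $N\to\infty$ with $k$ and $p$ fixed. For a random quantity $U$, consider

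$$
\limsup_{k\to\infty}\ \limsup_{p\to\infty}\ \limsup_{N\to\infty}\ \max_\pi\Pr(|U|>y).
$$

Call $U$ *negligible* if this is zero for every $y>0$, and *tight* if it tends to zero as $y\to\infty$.

Let $\mathcal F_0$ be generated by all loadings, all errors after period $p$, and the pilot treatments. Let $\mathcal F_1$ also include the remaining treatments.

*Step 1: principal components.* Let $Y_i\in\mathbb R^n$ and $F$ collect the outcomes and factors for the $n$ periods of the first step. The matrix $N^{-1}\sum_iY_iY_i^\top$ has mean

$$
F\,\mathbb E[\lambda\lambda^\top]F^\top+(\operatorname{tr}\Sigma/N)\,I_n .
$$

Since $\|\Sigma\|\le M$, its mean squared Frobenius error is at most $Cn^2/N$. The eigengap is of order $n$. By the Davis–Kahan inequality, the projections onto the columns of $\hat F$ and $F$ differ by $O_p(N^{-1/2})$.

Since $\log N=O(n)$, chi-square tails give $\max_i\|Y_i\|^2/n=O_p(1)$. Thus $\hat S$ is uniformly within $o_p(1)$ of the matrix obtained by projecting out the true factors. That matrix is a sample covariance of $n-r$ independent $\mathcal N(0,\Sigma)$ vectors, so Lemma A.4 applies.

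The estimator is invariant under orthogonal transformations of the $\hat\lambda_i$. After one such transformation, $\|\hat F-F\|/\sqrt n=o_p(1)$. Then $\max_i\|\hat\lambda_i\|=O_p(1)$ and, uniformly in $i$,

$$
\hat\lambda_i-\lambda_i=n^{-1}\sum_tF_t\xi_{i,t}+o_p(1).
$$

So the average of $\|\hat\lambda_i-\lambda_i\|^2$ tends to zero, both in the full sample and in the pilot sample.

*Step 2: adjusted outcomes.* By Step 1 and the law of large numbers, the pilot least squares coefficients converge to their population values. The logistic fit is consistent, by concavity. Polynomials are dense in $L^2$ of the law of $\lambda$, and $e$ is bounded away from zero and one. Put

$$
\omega=\mu_0+(1-e)\varrho,\qquad\delta_j(z)=\mu_z(\lambda_j)-\hat\mu_z(\hat\lambda_j).
$$

It follows that the averages of $\delta_j(z)^2$ and of $\{\omega(\lambda_j)-\hat\omega(\hat\lambda_j)\}^2$ vanish as $N\to\infty$ and then $p\to\infty$. Also $\max_j|\delta_j(z)|=O_p(1)$.

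Define

$$
\tilde G_i=\tilde Y_i-Z_i\tau,\qquad G_i^*=\mu_{Z_i}(\lambda_i)-Z_i\tau-\omega(\lambda_i)+(W\xi_T)_i .
$$

Their difference is

$$
U_i=\omega(\lambda_i)-\hat\omega(\hat\lambda_i)+\{(\hat W-W)\xi_T\}_i+\sum_{j\ne i}\hat W_{ij}\delta_j(Z_j).
$$

Write $U_i=c_i+\sum'_{j\ne i}c_{ij}(Z_j-e_j)$, where $e_j=e(\lambda_j)$ and the coefficients are $\mathcal F_0$-measurable.

Given the pre-treatment data, $\|(\hat W-W)\xi_T\|^2$ has mean at most $M\|\hat W-W\|_F^2$. With $\bar\delta_j=|\delta_j(0)|+|\delta_j(1)|$, the entry and column bounds of Lemma A.4 give

$$
\sum_i\Big(\sum_j|\hat W_{ij}|\bar\delta_j\Big)^2\le C_k\sum_j\bar\delta_j^2+o_p(N).
$$

Hence $\mathcal E=N^{-1}(\sum c_i^2+\sum c_{ij}^2)$ is negligible.

Given $\mathcal F_0$, the non-pilot variables $Z_j-e_j$ are independent and centred, so products over distinct index sets are orthogonal. The conditional means of $N^{-1}\sum'U_i^2$ and $N^{-1}(\sum'a_iU_i)^2$ are therefore at most $C\mathcal E$. We conclude that

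$$
N^{-1}{\sum}'U_i^2\quad\text{and}\quad N^{-1/2}{\sum}'a_iU_i\quad\text{are negligible.} \tag{A.5}
$$

*Step 3: weights.* Now let $F$ collect the first $p$ factors, with $p$ large, and let $P_F$ project onto its columns. As in Step 1, $\|\hat P-P_F\|=O_p(N^{-1/2})$. The last column of $I-P_F$ is nonzero, because $F_1,\dots,F_{p-1}$ span $\mathbb R^r$. Let $w_0$ be its normalisation, so that $\hat w-w_0=O_p(N^{-1/2})$. Put

$$
\theta_0=F(F^\top F)^{-1}\beta_1,\qquad\vartheta_0=(\beta_0,\theta_0,w_0),
$$

and note that $\|\theta_0\|^2\le C/p$.

For nonrandom $\vartheta$, let $\bar q_i(\vartheta)=\mathbb E[q(y_i;\vartheta)\mid\lambda_i]$ and $b=(\alpha,\theta^\top F)^\top$. If $\|w\|=1$ and $w^\top\theta=0$, the Gaussian moment generating function gives

$$
\bar q_i(\vartheta)=\exp(x_i^\top b)\cos(\|\theta\|\,w^\top F\lambda_i),
$$

whatever the value of $\Sigma_{ii}$. Uniformly over $i$ and admissible $\vartheta$, we therefore have

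$$
\bar q_i(\vartheta)=\exp(x_i^\top b)+O_p(N^{-1}),\qquad\|\vartheta-\vartheta_0\|\le C\|b-\beta\|+O_p(N^{-1/2}).
$$

For any $\mathcal F_1$-measurable $G_i$ with $N^{-1}\sum'G_i^2=O_p(1)$, set

$$
Q_G(\vartheta)=N^{-1}{\sum}'(1-Z_i)G_i\{q(y_i;\vartheta)-\bar q_i(\vartheta)\}.
$$

The errors of the first $p$ periods are independent of $\mathcal F_1$. The Gaussian Poincaré inequality bounds the variance of a function of these errors by $M$ times its mean squared gradient. Since $\|\nabla_yq(y;\vartheta_0)\|=\|\theta_0\|\exp(\beta_0+\theta_0^\top y)$,

$$
\mathbb E[NQ_G(\vartheta_0)^2\mid\mathcal F_1]\le\frac Cp\cdot\frac1N{\sum}'G_i^2. \tag{A.6}
$$

On compact sets of $\vartheta$, the derivatives of $q$ up to second order are bounded by $C_p\exp(C_p\|y\|)$. The same inequality thus gives $\nabla Q_G(\vartheta)=o_p(1)$ at each point. The Hessian of $Q_G$ is uniformly $O_p(1)$, so this convergence is uniform on compact sets. Consequently, uniformly over admissible $\vartheta$,

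$$
\frac1N{\sum}'A_i(\vartheta)G_i=\frac1N{\sum}'\{Z_i-(1-Z_i)\exp(x_i^\top b)\}G_i-Q_G(\vartheta_0)+o_p(N^{-1/2}+\|b-\beta\|). \tag{A.7}
$$

Apply (A.7) to the coordinates of $\hat x_i$, and call the left side $\hat\Psi(\vartheta)$. It converges uniformly to $\mathbb E[\{e-(1-e)\exp(x^\top b)\}x]$. This is the gradient of a strictly concave function of $b$. Its only zero is $\beta$, where its derivative is $-J=-\mathbb E[exx^\top]$.

With probability tending to one, the point $\vartheta_1=(\beta_0,\hat PF(F^\top\hat PF)^{-1}\beta_1,\hat w)$ is admissible, and it has $b=\beta$. At this point,

$$
\sqrt N\,\hat\Psi(\vartheta_1)=\eta N^{-1/2}{\sum}'a_i\hat x_i-\sqrt N\,Q_{\hat x}(\vartheta_0)+o_p(1).
$$

This is tight, by conditioning on $\mathcal F_0$ and by (A.6). Let $\hat b$ be the value of $b$ at $\hat\vartheta$. Since $\|\hat\Psi(\hat\vartheta)\|\le\|\hat\Psi(\vartheta_1)\|$, we obtain $\hat b\xrightarrow{p}\beta$. Then (A.7) gives

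$$
\hat\Psi(\hat\vartheta)-\hat\Psi(\vartheta_1)=-\{J+o_p(1)\}(\hat b-\beta)+o_p(N^{-1/2}).
$$

As $J$ does not depend on $p$, $\sqrt N(\hat b-\beta)$ is tight.

*Step 4: expansion.* Since $\hat A_iZ_i=Z_i$, we have $(\hat\tau-\tau)\sum'Z_i=\sum'\hat A_i\tilde G_i$. By (A.7),

$$
\begin{aligned}
N^{-1/2}{\sum}'\hat A_i\tilde G_i={}&\eta N^{-1/2}{\sum}'a_i\tilde G_i-\sqrt N\,Q_{\tilde G}(\vartheta_0)\\
&-\sqrt N(\hat b-\beta)^\top\frac1N{\sum}'(1-Z_i)\exp(x_i^\top\beta)\,x_i\tilde G_i+o_p(1).
\end{aligned}
$$

The second term is negligible by (A.5) and (A.6). In the third, (A.5) allows us to replace $\tilde G_i$ by $G_i^*$. The average then tends to

$$
\mathbb E[ex(\mu_0-\omega)]=-\mathbb E[e(1-e)x\varrho]=0,
$$

so that term is negligible too. In the first term, use (A.5) and the identity $a_iG_i^*=\chi_i+a_i(W\xi_T)_i$. We obtain

$$
\sqrt N(\hat\tau-\tau)=N^{-1/2}\sum_{i=1}^N\{\chi_i+a_i(W\xi_T)_i\}+\text{a negligible term}. \tag{A.8}
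$$

Here the pilot units have been restored, which adds $o_p(1)$. A diagonal argument gives sequences $k_N,p_N$ along which this remainder, and the one in Appendix A.2, tend to zero in probability uniformly over labellings.

*Step 5: limit law.* Let $P_N\in\mathcal M_N(H)$. Write $\mathbf a=(a_i)_i$ and $\boldsymbol\psi=(\psi_{i,Z_i}(\lambda_i))_i$, and treat the loadings as observed. The log likelihood ratio of $P_N$ to the baseline with the same labelling is $\ell_N-\frac12\operatorname{Var}(\ell_N)+o_p(1)$, where

$$
\ell_N=N^{-1/2}\sum_i\{\phi(\lambda_i)+(Z_i-e_i)x_i^\top\nu\}+N^{-1/2}\boldsymbol\psi^\top\Sigma^{-1}\xi_T .
$$

Given the loadings and treatments, the pair $N^{-1/2}(\mathbf a^\top W\xi_T,\ \boldsymbol\psi^\top\Sigma^{-1}\xi_T)$ is Gaussian. Its covariance entries are $N^{-1}$ times quadratic forms in bounded variables that are independent across units. The matrices have bounded operator norm, so these entries have variance $O(1/N)$. The remaining sums obey the Lindeberg central limit theorem. Hence $\ell_N$ and the sum in (A.8) are jointly asymptotically normal along any subsequence on which their covariance converges.

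Since $\mathbb Ea_i=0$, $(W\Sigma W^\top)_{ii}=d_i$ and $W_{ii}=1$,

$$
\frac1N\mathbb E[\mathbf a^\top W\Sigma W^\top\mathbf a]=\mathbb E[a^2]\,v_N(\gamma),\qquad
\mathbb E[\mathbf a^\top W\boldsymbol\psi]=\sum_i\mathbb E[a_i\psi_{i,Z_i}(\lambda_i)].
$$

So the sum in (A.8) has limiting variance $V$, and its covariance with $\ell_N$ is the leading term of (A.4). Contiguity and Le Cam's third lemma (van der Vaart, 1998, Chapter 6) give $\sqrt N(\hat\tau-\tau_{P_N})\xrightarrow{d}\mathcal N(0,V)$ under $P_N$.

This holds along every sequence $P_N$, and the truncated loss is bounded and continuous. Therefore $\limsup_NR_N(H,L)\le V$ for all $H$ and $L$. It remains to treat $\hat V$.

### A.2 Consistency of the variance estimator

By the Poincaré inequality,

$$
\mathbb E[\{A_i(\vartheta_0)-\eta a_i\}^2\mid\mathcal F_1]\le C/p.
$$

Also $|\hat A_i-A_i(\vartheta_0)|\le C_p\|\hat\vartheta-\vartheta_0\|\exp(C_p\|y_i\|)$, and the last factor has bounded conditional second moment for fixed $p$. Hence $N^{-1}\sum'(\hat A_i-\eta a_i)^2\tilde G_i^2$ is negligible. By (A.5), so is

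$$
N^{-1}{\sum}'(\hat A_i\tilde G_i-\eta a_iG_i^*)^2 .
$$

Replacing $\tau$ by $\hat\tau$ changes each $\hat A_i\tilde G_i$ by at most $|\hat\tau-\tau|$.

The Gaussian vector $W\xi_T$ has a covariance of bounded operator norm. Its empirical mean therefore tends to zero, and its empirical second moment tends to $v(\gamma)$. Conditioning on $\xi_T$ and applying Chebyshev's inequality gives $N^{-1}\sum'(a_iG_i^*)^2\xrightarrow{p}V$.

Thus $\hat V-V$ is negligible, and it tends to zero in probability along $k_N,p_N$. Contiguity extends this to every sequence in $\mathcal M_N(H)$, which completes the proof of Theorem 3.1. ∎
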